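# Learning DNF by Weighted Votes of Any Polynomial Size Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rule ensembles, boosted trees, random forests and polynomial threshold functions all classify by a weighted vote of Boolean monomials. Goldberg and Eckstein asked whether the description length of a weighted vote can be minimized directly and efficiently. We show that for monomials it cannot be minimized even roughly. For every $\epsilon>0$, it is NP-hard under randomized reductions to tell apart two kinds of datasets with $M$ observations. In the first, a DNF formula with $M^\epsilon$ terms makes no errors. In the second, every vote of $M^{1-\epsilon}$ monomials, of any orders and with any real weights, errs on nearly half of the observations. Unless NP = RP, DNF formulas therefore cannot be learned in polynomial time by any of the models above, whatever polynomial size is allowed. We prove a corresponding result for two-layer neural networks of any polynomial width and norm, under the squared and soft margin losses. A deterministic reduction gives the optimal inapproximability factor $M^{1-\epsilon}$ for $L_0$-penalized classification over monomials. The main argument extends the cutting planes of Goldberg and Eckstein from pairs of observations to cubes of observations.

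## 1 Introduction

Let the rows $A_1,\dots,A_M$ of a matrix $A\in\{0,1\}^{M\times N}$ be observations of $N$ binary attributes, with labels $y\in\{-1,1\}^M$. A *monomial* is a function

$$m(x)=\prod_{j\in J}x_j\prod_{j\in J'}(1-x_j),\tag{1}$$

where $J$ and $J'$ are disjoint sets of attributes. It *covers* $x$ if $m(x)=1$. Indexing the $3^N$ monomials by $\mathcal U$, we consider *votes*

$$g(x)=\sum_{u\in\mathcal U}\lambda_um_u(x),\qquad \lambda\in\mathbb R^{\mathcal U},$$

which classify by sign. The *size* of a vote is $\|\lambda\|_0$, its number of nonzero weights.

Many familiar classifiers are votes. A decision tree with real values at its leaves is a vote with one monomial for each leaf, so sums and majorities of trees are votes. An ordered list of rules is a vote with geometrically decreasing weights. A polynomial in the attributes is a vote once it is written in expanded form.

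Goldberg and Eckstein [16] select a vote by the Minimum Description Length (MDL) principle. This leads them to the *sparse minimum disagreement hyperplane* problem (SMDH),

$$\min_\lambda\ \sum_{i=1}^M\mathbf I\big(y_ig(A_i)\le0\big)+\sum_{u:\lambda_u\ne0}c_u,\tag{2}$$

in which the penalty $c_u$ measures the cost of describing base classifier $u$. They show that the soft margin program of LP-Boost [10] is a continuous relaxation of (2). They tighten it with one inequality for each pair of oppositely labeled observations, and solve the result over monomials by column generation. Their motivating question is whether efficient methods can compress a voting classifier directly, without using the margin as a proxy.

They also prove that SMDH is hard to approximate within $2^{\log^{0.5-\epsilon}M}$ when the base classifiers are listed in the input. Hardness for a list does not settle the problem over all monomials, since the monomials left off the list may provide a cheap solution. Moreover, a learner could tolerate a much larger approximation factor. It would be content with a vote polynomially larger than the best one.

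We show that even this is out of reach. Our results are as follows.

- It is NP-hard, under randomized reductions, to distinguish labels described exactly by $M^\epsilon$ rules from labels that no vote of size $M^{1-\epsilon}$ predicts noticeably better than chance (Theorem 3.3).
- Problem (2) is NP-hard to approximate within $M^{1-\epsilon}$ (Theorem 3.4).
- Unless NP = RP, no polynomial-time algorithm learns DNF formulas by votes, even to error $0.49$ (Theorem 6.1). Under a stronger worst-case assumption, time quasi-polynomial in the formula size and polynomial in the inverse error does not suffice either (Theorem 6.3).
- Unless NP = RP, two-layer ReLU networks cannot be learned under the squared loss by two-layer networks of any polynomial width and norm, even without noise (Theorem 6.2).

## 2 Learning theory background for the compression problem

Blumer, Ehrenfeucht, Haussler and Warmuth [7] showed that a little compression suffices for learning. Suppose that, whenever $M$ observations are labeled by a DNF formula with $s$ terms, one can efficiently find a consistent classifier of description length $\operatorname{poly}(N,s)M^{1-\epsilon}$. Then DNF formulas are PAC learnable in polynomial time. Votes are a natural choice for that classifier. The $2^{\tilde O(N^{1/3})}$-time algorithm of Klivans and Servedio [20] outputs one, as does boosting applied to rules or trees.

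Hardness results based on NP have covered narrower classes of hypotheses. Pitt and Valiant [26] treated DNF hypotheses with as many terms as the target. Alekhnovich, Braverman, Feldman, Klivans and Pitassi [1] allowed any polynomial size, provided that the hypothesis is a *disjunction* of monomials or halfspaces. Khot and Saket [19] showed that two-term DNF cannot be learned with constant advantage by constantly many terms. Ghoshal and Saket [14] extended this to any function of constantly many halfspaces, and singled out polynomial threshold hypotheses as an open problem. Hirahara [18] allowed arbitrary programs as hypotheses, but with a subpolynomial gap in size.

For noisy labels, hardness is known when the hypothesis is a monomial [12], a halfspace [13], or a polynomial threshold function of constant degree [5]. For neural networks, the NP-hardness results of Blum and Rivest [6] and Goel *et al.* [15] prescribe the number of hidden units. To our knowledge, no earlier NP-hardness result covers votes of arbitrary polynomial size, or two-layer networks of arbitrary polynomial width and norm.

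Daniely and Shalev-Shwartz [8] and Daniely and Vardi [9] rule out all efficiently evaluable hypotheses, but under average-case or cryptographic assumptions. Applebaum, Barak and Xiao [3] describe obstacles to deriving such a conclusion from worst-case assumptions. Every assumption in this paper concerns the worst case.

Our proofs borrow several ideas. The pairs in Section 4.1 are in the spirit of the reductions in [12, 19]. Products and parities of independent instances are used to amplify hardness of learning in [1, 21]. Krause and Pudlák [22] use random restrictions to pass from the degree of a threshold function to its number of terms, and the use of a hard truth table on logarithmically many bits goes back to Andreev [2]. Section 5.1 adapts Håstad's three-query test [17], and the derandomization follows Zuckerman [28]. The new ingredient is a random restriction whose effect depends on a satisfiability instance. It preserves a small DNF formula when the instance is satisfiable, and otherwise reduces any small vote to a polynomial of low degree.

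## 3 The sparse minimum disagreement problem over monomials

### 3.1 Problem formulation

Logarithms are to base 2, and $[p]=\{1,\dots,p\}$. We set $\operatorname{sgn}(0)=-1$. The *error* of $g$ under a distribution of labeled points is $\Pr[\operatorname{sgn}g(x)\ne y]$. This is at most $\Pr[yg(x)\le0]$, so lower bounds on the error apply to the loss in (2).

The *edge* of a function $h$ is $|\mathbb E[yh(x)]|$. A *halfspace* is a function $\operatorname{sgn}(w_0+\langle w,x\rangle)$. A *product function* has the form $\prod_{j=1}^N\phi_j(x_j)$, where each $\phi_j$ takes complex values of modulus at most 1. Monomials, parities and Gaussian kernels are product functions.

An *exact rule set* of size $s$ for a collection of labeled points consists of $s$ monomials, each with a sign. Every point must be covered by exactly one of them, and the sign of that monomial must be the label of the point. The signed sum of the monomials then equals the label, and the positive monomials form a DNF formula with no errors.

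We use the following consequence of Sauer's lemma. If $\mathcal G$ is a $D$-dimensional linear space of real functions on $P$ points, then

$$|\{\operatorname{sgn}g: g\in\mathcal G\}|\le(P+1)^D.\tag{3}$$

Our reductions start from the following problem.

**Label Cover**

**Input:** A biregular bipartite multigraph with parts $V$ and $W$, finite sets $\Sigma$ and $\Delta$, and a map $\pi_e:\Sigma\to\Delta$ for each edge $e$.

**Problem:** To find $\sigma:V\to\Sigma$ and $\tau:W\to\Delta$ maximizing the fraction of edges $e=(v,w)$ with $\pi_e(\sigma(v))=\tau(w)$. The maximum is the *value* of the instance.

**Theorem 3.1** ([4, 27]; see [11] for regularity). *Given a 3CNF formula with $n\ge2$ clauses and $0<\gamma<1/2$, one can construct in time $n^{O(\log(1/\gamma))}$ a Label Cover instance with $|\Sigma|,|\Delta|\le\gamma^{-O(1)}$. Its value is 1 if the formula is satisfiable, and at most $\gamma$ otherwise.*

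By taking disjoint copies, we assume that $|V|\ge\max\{n,1/\gamma\}$. We also assume throughout that $n$ is sufficiently large.

### 3.2 Computational complexity

Our main theorem concerns distributions of labeled points.

**Theorem 3.2.** *For every integer $t\ge1$, a randomized polynomial-time algorithm maps a 3CNF formula with $n$ clauses to an integer $s$ and a polynomial-time sampler for a distribution on $\{0,1\}^N\times\{-1,1\}$, where $n\le N\le s\le\operatorname{poly}(n)$.*

*If the formula is satisfiable, then the support of the distribution always has an exact rule set of size $s$. If it is unsatisfiable, then with probability at least $0.99$:*

*(a) every vote of size at most $s^t$ has error at least $1/2-s^{-1/50}$;*

*(b) every product function and every halfspace has edge at most $s^{-t}$.*

Sampling from this distribution gives the statement about compression.

**Theorem 3.3.** *For every $0<\epsilon<1/2$, a randomized polynomial-time algorithm maps a 3CNF formula to a dataset with $M$ observations and $N\le M^\epsilon$ attributes.*

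*If the formula is satisfiable, then the dataset always has an exact rule set of size at most $M^\epsilon$. If it is unsatisfiable, then with probability at least $0.9$:*

*(a) every vote of size at most $M^{1-\epsilon}$ misclassifies at least $(1/2-o(1))M$ observations;*

*(b) every halfspace has edge at most $M^{-1/2+\epsilon}$ on the dataset.*

The exponent in (a) is optimal, because $M$ monomials can memorize any dataset without conflicting labels. The bound in (b) is within a factor $O(M^\epsilon)$ of the edge that a constant classifier typically has on random labels.

For the optimization problem, no randomness is needed.

**Theorem 3.4.** *Suppose that the penalties satisfy $N^{-t}\le c_u\le N^t$ for a constant $t$. For every $\epsilon>0$, it is NP-hard to approximate the optimal value of (2) within a factor of $M^{1-\epsilon}$.*

The hypothesis covers positive constant penalties and the MDL penalties of [16, equation (28)]. When all $c_u\ge1$, the solution $\lambda=0$ is already within a factor $M$ of optimal.

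We prove Theorem 3.4 in Section 4, and Theorems 3.2 and 3.3 in Section 5.

## 4 Strengthening the cutting planes from pairs to cubes

The cutting planes of [16] express a simple alternative for two oppositely labeled observations: a vote either errs on one of them or uses a base classifier that distinguishes them. We first construct pairs that no monomial distinguishes often, unless a given formula is satisfiable. We then take products of pairs.

### 4.1 Pairs that are hard to distinguish

Fix an instance from Theorem 3.1 and integers $k\ge1$ and $p\ge2$, and let

$$\delta=2p/k+2k^2\gamma.\tag{4}$$

For constant $p$, we can make $\delta$ an arbitrarily small constant by choosing first $k$ and then $\gamma$.

The attributes are the elements of $[p]\times V\times\Sigma$, and we identify a binary vector with its support. A *seed* consists of a vertex $w\in W$, a sequence of edges $e_j=(v_j,w)$ for $j\in[k]$, and a coloring $\chi:\Delta\to[p]$. Let $\mathcal S$ be the set of seeds, with the uniform distribution. Thus $w$ is uniform, the edges are independent given $w$, and $\chi$ is independent of them. Each seed determines two points,

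$$a=\big\{\big(\chi(\pi_{e_j}(\alpha)),\,v_j,\,\alpha\big): j\in[k],\ \alpha\in\Sigma\big\},\qquad b=a\cup\big([p]\times\{v_1\}\times\Sigma\big).$$

**Lemma 4.1.** *(i) If the instance has value 1, then there are monomials $m_1,\dots,m_p$ such that, for every seed, all of them vanish at $b$ and exactly one vanishes at $a$.*

*(ii) If the instance has value at most $\gamma$, then every monomial $m$ satisfies $\Pr[m(a)\ne m(b)]\le\delta/2$.*

*Proof.* (i) Let $(\sigma,\tau)$ satisfy every edge, and put

$$m_c(x)=\prod_{v\in V}\big(1-x_{c,v,\sigma(v)}\big).$$

The point $b$ contains $(c,v_1,\sigma(v_1))$ for every $c$, so $m_c(b)=0$. Since $\pi_{e_j}(\sigma(v_j))=\tau(w)$ for all $j$, we have $m_c(a)=0$ exactly when $c=\chi(\tau(w))$.

(ii) Write $m$ as in (1). If $J$ contains an attribute $(c,v,\alpha)$, then $m$ vanishes at both points unless $v\in\{v_1,\dots,v_k\}$. Each $v_j$ is uniform on $V$, so this event has probability at most $k/|V|\le k\gamma$.

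Now suppose that $J=\emptyset$. Call $v$ *marked* if $J'$ contains an attribute belonging to $v$, and in that case fix one such attribute $(c(v),v,\sigma(v))$. Define $\sigma$ arbitrarily on the other vertices. Because $a\subseteq b$, the event $m(a)\ne m(b)$ requires that $J'\cap a=\emptyset$ and that $v_1$ be marked.

Let $\beta_j=\pi_{e_j}(\sigma(v_j))$. Label each $w$ by projecting $\sigma$ along a random edge at $w$. The expected fraction of edges satisfied by this labeling is $\Pr[\beta_i=\beta_j]$, for any $i\ne j$. This probability is therefore at most $\gamma$. Hence the event $\mathcal E$ that $\beta_1,\dots,\beta_k$ are distinct fails with probability at most $k^2\gamma$.

Let $Z$ be the number of indices $j$ for which $v_j$ is marked. The condition $J'\cap a=\emptyset$ forces $\chi(\beta_j)\ne c(v_j)$ for each of them. Given edges for which $\mathcal E$ holds, these $Z$ requirements are met with probability $(1-1/p)^Z$. Both $\mathcal E$ and $Z$ are invariant under permutations of the edges, so

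$$\mathbb E\big[\mathbf I(\mathcal E)\,\mathbf I(v_1\text{ marked})\,(1-1/p)^Z\big]=\mathbb E\Big[\mathbf I(\mathcal E)\,\frac Zk\,(1-1/p)^Z\Big]\le\frac pk,$$

where we used $Ze^{-Z/p}\le p$. The total probability is at most $p/k+k^2\gamma=\delta/2$. □

### 4.2 Products of pairs

Using two copies of the attributes, a seed encodes the bit 1 as $(a,b)$ and the bit 0 as $(b,a)$. For $\omega=(\omega_1,\dots,\omega_r)\in\mathcal S^r$ and $z\in\{0,1\}^r$, let $X_\omega(z)$ consist of $r$ blocks, the $j$th of which encodes $z_j$ with the seed $\omega_j$. This point has $2rp|V||\Sigma|$ attributes. For fixed $\omega$, we call the $2^r$ points $X_\omega(z)$ a *cube*. The *degree* of a function $g$ on the cube is the degree of the multilinear polynomial $z\mapsto g(X_\omega(z))$.

**Lemma 4.2.** *Suppose that the instance has value 1. Let $f:\{0,1\}^r\to\{-1,1\}$, and give $X_\omega(z)$ the label $f(z)$, for all $\omega$ and $z$.*

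*(i) If $p=2$, then these points have an exact rule set of size $4^r$.*

*(ii) If $f$ is a DNF formula with $d$ terms, each having fewer than $p$ literals, then a DNF formula with $dp$ terms labels all the points correctly.*

*Proof.* Let $m_{j,1,c}$ and $m_{j,0,c}$ be the monomial $m_c$ of Lemma 4.1 applied to the first and second halves of block $j$, respectively. If $\zeta\ne z_j$, then $m_{j,\zeta,c}$ vanishes at $X_\omega(z)$ for every $c$. If $\zeta=z_j$, it vanishes for exactly one $c$.

For (i), take the monomials $\prod_jm_{j,\zeta_j,c_j}$ for $\zeta\in\{0,1\}^r$ and $c\in[2]^r$, with signs $f(\zeta)$. Exactly one covers $X_\omega(z)$, and it has $\zeta=z$.

For (ii), replace the term "$z_j=\zeta_j$ for all $j\in I$" by the $p$ monomials $\prod_{j\in I}m_{j,\zeta_j,c}$, for $c\in[p]$. If the term is false, they all vanish. If it is true, each $j\in I$ excludes one value of $c$, and some value remains because $|I|<p$. □

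**Lemma 4.3.** *Suppose that the instance has value at most $\gamma$. For every monomial $m$ there are sets $B_1,\dots,B_r\subseteq\mathcal S$, each of density at most $\delta$, such that the degree of $m$ on the cube of $\omega$ is at most $|\{j:\omega_j\in B_j\}|$.*

*Proof.* Factor $m$ into one monomial for each block. Let $B_j$ be the set of seeds for which the $j$th factor takes different values at $(a,b)$ and $(b,a)$. This factor is the product of two monomials, one on each half of the block, and for a seed in $B_j$ one of the two must distinguish $a$ from $b$. Lemma 4.1 thus bounds the density of $B_j$ by $\delta$. On a cube, the $j$th factor depends only on $z_j$, and it is constant unless $\omega_j\in B_j$. □

The next lemma converts a lower bound on degree into a lower bound on size. It places no restriction on the weights.

**Lemma 4.4.** *Suppose that the instance has value at most $\gamma$. Let $\nu$ be a distribution on $\{0,1\}^r$ under which every polynomial of degree less than $d$ has error at least $\eta$ for the labels $f(z)$. Draw $\omega$ uniformly and $z$ independently from $\nu$. Then every vote of size at most $K$ has error at least*

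$$\eta\left(1-K\binom rd\delta^d\right)$$

*on $(X_\omega(z),f(z))$.*

*Proof.* The seeds $\omega_j$ are independent. By Lemma 4.3, a given monomial has degree at least $d$ on the cube with probability at most $\binom rd\delta^d$. Except with $K$ times this probability, the whole vote has degree less than $d$. Conditional on any such $\omega$, its error is at least $\eta$. □

### 4.3 Cube inequalities and inapproximability

As in the integer program of [16], let $\xi_i\in\{0,1\}$ indicate that $y_ig(A_i)\le0$, and let $\mu_u\in\{0,1\}$ indicate that $\lambda_u\ne0$. Suppose that a set $\mathcal Q$ of observations forms a cube with the labels $(-1)^{z_1+\dots+z_r}$. Let $\mathcal U(\mathcal Q)$ index the monomials that have degree $r$ on it.

**Lemma 4.5.** *Every vote satisfies*

$$\sum_{i\in\mathcal Q}\xi_i+\sum_{u\in\mathcal U(\mathcal Q)}\mu_u\ge1.\tag{5}$$

*Proof.* If the second sum is zero, then $g$ has degree less than $r$ on the cube. It is then orthogonal to parity, which means that $\sum_{i\in\mathcal Q}y_ig(A_i)=0$. Some term of this sum is nonpositive. □

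For $r=1$, inequality (5) is the pair inequality of [16, equation (17)], written for weights of either sign. We will add up these inequalities over a family of cubes chosen by a disperser.

**Theorem 4.6** (Zuckerman's strong dispersers [28]). *For every $\theta>0$ there are $C_1,C_2>0$ with the following property. For every fixed $0<\kappa<1/2$ and all large $\ell$, there is a polynomial-time computable map*

$$\operatorname{Dis}:\{0,1\}^\ell\times[r]\to\{0,1\}^{\ell'},\qquad r\le\frac{C_1\ell}{\log(1/\kappa)},\quad\ell'\ge C_2\ell,$$

*such that every $Y\subseteq\{0,1\}^\ell$ with $|Y|\ge2^{\theta\ell}$ satisfies $|\operatorname{Dis}(Y,j)|\ge\kappa2^{\ell'}$ for some $j\in[r]$.*

*Proof of Theorem 3.4.* We may assume that $\epsilon<1$. Let $\theta=\epsilon/5$, and choose $\kappa$ with $2C_1/\log(1/\kappa)\le\theta$. Take $p=2$ and constants $k,\gamma$ for which $\delta<\kappa/2$. The Label Cover instance and $\mathcal S$ then have polynomial size.

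Write $L=2^\ell$, so that $4^r\le L^\theta$. Choose $\ell=O(\log n)$ large enough that $2^{\ell'}\ge|\mathcal S|$ and $N^t\le L^\theta$, where $N=4r|V||\Sigma|$. Map $\{0,1\}^{\ell'}$ to $\mathcal S$ by reduction modulo $|\mathcal S|$. Taking preimages under this map at most doubles densities.

Each $q\in\{0,1\}^\ell$ now determines $r$ seeds, namely the images of $\operatorname{Dis}(q,1),\dots,\operatorname{Dis}(q,r)$. The dataset lists the $L$ corresponding cubes, each labeled by parity. It has $M=2^rL\le L^{1+\theta}$ observations.

If the formula is satisfiable, Lemma 4.2(i) gives a solution of (2) with value at most $4^rN^t\le L^{2\theta}$.

Suppose that it is unsatisfiable. Fix a monomial, and let $Y$ be the set of $q$ on whose cube it has degree $r$. By Lemma 4.3, each $\operatorname{Dis}(Y,j)$ lies in the preimage of $B_j$, and so has density at most $2\delta<\kappa$. It follows that $|Y|<L^\theta$. Summing (5) over the cubes gives

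$$\sum_{i=1}^M\xi_i+L^\theta\sum_{u\in\mathcal U}\mu_u\ge L.$$

Since $c_u\ge L^{-\theta}$, every solution has value at least $L^{1-2\theta}$. The ratio between the two cases is at least $L^{1-4\theta}>M^{1-5\theta}=M^{1-\epsilon}$. □

## 5 The base learning problem and the main reduction

### 5.1 Hiding a bit from all product functions

The base learning problem of LP-Boost asks for a classifier of large edge. To bound the edge of every halfspace, we use a second encoding of a bit $\zeta\in\{-1,1\}$. It consists of three copies of Håstad's test [17]. Their noise is placed on disjoint sets of labels, so that a majority recovers the bit with certainty.

Choose a uniform edge $e=(v,w)$ and a uniform coloring $\chi:\Sigma\to[3]$. For each $c\in[3]$, independently choose uniform tables $F_c:\Delta\to\{-1,1\}$ and $G_c:\Sigma\to\{-1,1\}$, and let

$$H_c(\alpha)=\begin{cases}\zeta\,F_c(\pi_e(\alpha))\,G_c(\alpha)&\text{if }\chi(\alpha)\ne c,\\ \text{an independent uniform sign}&\text{if }\chi(\alpha)=c.\end{cases}$$

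Each of the nine tables has its own group of attributes. The group for $G_c$ is a copy of $V\times\Sigma\times\{-1,1\}$, in which we record the set $\{(v,\alpha,G_c(\alpha)):\alpha\in\Sigma\}$. We record $H_c$ in the same way, and $F_c$ at the vertex $w$ in a copy of $W\times\Delta\times\{-1,1\}$. Let $x$ be the resulting point.

**Lemma 5.1.** *(i) If the instance has value 1, then the possible labeled points $(x,\zeta)$ have an exact rule set of size $2^9$.*

*(ii) If the instance has value at most $\gamma$ and $\zeta$ is uniform, then $|\mathbb E[\zeta\phi(x)]|\le3\sqrt\gamma$ for every product function $\phi$.*

*Proof.* (i) Let $(\sigma,\tau)$ satisfy every edge. In the group for $G_c$, and for a sign $\varsigma$, the monomial $\prod_{v'\in V}(1-x_{v',\sigma(v'),-\varsigma})$ equals 1 exactly when $G_c(\sigma(v))=\varsigma$. Similar monomials test $H_c(\sigma(v))$ and $F_c(\tau(w))$. Multiplying them gives one monomial for each of the $2^9$ values of these nine signs, and exactly one of these covers $x$. The nine signs determine $\zeta$, because

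$$F_c(\tau(w))\,G_c(\sigma(v))\,H_c(\sigma(v))=\zeta$$

for both indices $c\ne\chi(\sigma(v))$.

(ii) Factoring $\phi$ over the nine groups gives

$$\phi(x)=\prod_{c=1}^3P_{c,w}(F_c)\,Q_{c,v}(G_c)\,R_{c,v}(H_c),$$

where every factor has modulus at most 1. For a function $Q$ of a table $G$, write $\hat Q(S)=\mathbb E[Q(G)\prod_{\alpha\in S}G(\alpha)]$. Parseval's identity gives $\sum_S|\hat Q(S)|^2\le1$ for each of our factors. For $S\subseteq\Sigma$, let $\pi_e^{\rm odd}(S)$ be the set of elements of $\Delta$ that have an odd number of preimages in $S$.

Given $e$, $\chi$ and $\zeta$, the three copies are independent. Expanding $R_{c,v}$ in characters shows that the conditional expectation of copy $c$ is

$$\Phi_c(\zeta)=\sum_{S:\ S\cap\chi^{-1}(c)=\emptyset}\zeta^{|S|}\,\hat P_{c,w}(\pi_e^{\rm odd}(S))\,\hat Q_{c,v}(S)\,\hat R_{c,v}(S).$$

We have $|\Phi_c|\le1$, and a set $S$ avoids $\chi^{-1}(c)$ with probability $(2/3)^{|S|}$. Therefore

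$$\begin{aligned}|\mathbb E[\zeta\phi(x)]|&\le\tfrac12\,\mathbb E\Big|\prod_c\Phi_c(1)-\prod_c\Phi_c(-1)\Big|\le\sum_c\tfrac12\,\mathbb E\,|\Phi_c(1)-\Phi_c(-1)|\\&\le\sum_c\mathbb E_e\sum_{|S|\text{ odd}}(2/3)^{|S|}\,\big|\hat P_{c,w}(\pi_e^{\rm odd}(S))\,\hat Q_{c,v}(S)\,\hat R_{c,v}(S)\big|\\&\le\sum_c\Big(\mathbb E_e\sum_{|S|\text{ odd}}(4/9)^{|S|}\,|\hat P_{c,w}(\pi_e^{\rm odd}(S))|^2\,|\hat Q_{c,v}(S)|^2\Big)^{1/2}.\end{aligned}\tag{6}$$

The last step uses the Cauchy–Schwarz inequality and Parseval's identity for $R_{c,v}$.

Fix $c$, and label the vertices independently as follows. Each $v$ picks a set $S$ with probability $|\hat Q_{c,v}(S)|^2$, and each $w$ picks a set $T$ with probability $|\hat P_{c,w}(T)|^2$. Each vertex then takes a uniform element of its set, or an arbitrary label if it has picked no nonempty set.

Suppose that $|S|$ is odd and $T=\pi_e^{\rm odd}(S)$. Then $T$ is nonempty, and each of its elements has a preimage in $S$. The edge $e$ is thus satisfied with conditional probability at least $1/|S|\ge(4/9)^{|S|}$. Hence the quantity in parentheses in (6) is at most the value of the instance, which is at most $\gamma$. □

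**Lemma 5.2.** *Every halfspace on $\{0,1\}^N$ is a linear combination of product functions whose coefficients have moduli summing to $O(N\log N)$.*

*Proof.* A halfspace has a representation with integer weights such that $\sum_{j=0}^N|w_j|\le B$, for an integer $B=2^{O(N\log N)}$ [25]. Regard $\operatorname{sgn}$ on $\{-B,\dots,B\}$ as a function on the integers modulo $2B+1$. Its Fourier coefficient at frequency zero has modulus at most 1. Summing a geometric series bounds the coefficient at frequency $q$, for $0<|q|\le B$, by

$$\frac{2}{(2B+1)\,|\sin(\pi q/(2B+1))|}\le\frac1{|q|}.$$

These bounds sum to $O(\log B)$. Each character, evaluated at $w_0+\langle w,x\rangle$, is a product function of $x$. □

### 5.2 Combining the two encodings

*Proof of Theorem 3.2.* Take $p=2$, and choose constants $k$ and $\gamma$ such that

$$\delta\le2^{-10(11t+2)},\qquad3\sqrt\gamma\le2^{-11(t+2)}.\tag{7}$$

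Apply Theorem 3.1. Let $N_0=\operatorname{poly}(n)$ be the combined number of attributes in one block of Section 4.2 and one encoding of Section 5.1. Set $r=\lceil\log N_0\rceil$, $N=rN_0$ and $s=2^{11r}$. Then $n\le N\le s\le\operatorname{poly}(n)$.

The reduction chooses a uniformly random truth table $f:\{0,1\}^r\to\{-1,1\}$, which has polynomial length. To produce a labeled point, the sampler draws $\omega\in\mathcal S^r$, $z\in\{0,1\}^r$ and $\zeta\in\{-1,1\}^r$ uniformly and independently. It encodes each $\zeta_j$ independently as a point $x^{(j)}$ by the method of Section 5.1, and returns

$$x=\big(X_\omega(z),x^{(1)},\dots,x^{(r)}\big),\qquad y=f(z)\,\zeta_1\cdots\zeta_r.$$

Suppose that the formula is satisfiable. Lemmas 4.2(i) and 5.1(i) give an exact rule set for each of the $r+1$ parts of $x$. Multiplying one signed monomial from each, in all possible ways, gives an exact rule set of size $4^r2^{9r}=s$.

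Now suppose that the formula is unsatisfiable. Let $d=\lceil r/10\rceil$. The polynomials of degree less than $d$ on $\{0,1\}^r$ form a space of dimension at most $\sum_{i\le r/10}\binom ri\le2^{0.47r}$. By (3) and Hoeffding's inequality, all their sign functions agree with $f$ on a fraction within $2^{-r/4}$ of $1/2$, except with probability at most

$$(2^r+1)^{2^{0.47r}}\cdot2\exp(-2\cdot2^{r/2})<0.01.$$

Assume that $f$ has this property. Then $-f$ has it as well.

Consider a vote of size at most $s^t$, and condition on $\zeta$ and on $x^{(1)},\dots,x^{(r)}$. What remains is a vote of size at most $s^t$ on $X_\omega(z)$, with labels given by $f$ or by $-f$. By (7),

$$s^t\binom rd\delta^d\le2^{11tr}\,2^r\,2^{-(11t+2)r}=2^{-r}.$$

Lemma 4.4 shows that the conditional error is at least $(1/2-2^{-r/4})(1-2^{-r})$. Since $2^{-r/4}=s^{-1/44}$, this exceeds $1/2-s^{-1/50}$ for large $n$. Averaging proves (a).

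The edge of a product function factors over the $r+1$ independent parts of $x$. The first factor is at most 1, so Lemma 5.1(ii) bounds the edge by $(3\sqrt\gamma)^r\le s^{-t-2}$. By Lemma 5.2, a halfspace has edge at most $O(N\log N)\,s^{-t-2}\le s^{-t}$. This proves (b). □

*Proof of Theorem 3.3.* Apply Theorem 3.2 with $t=\lceil4/\epsilon\rceil$, and draw $M=s^t$ independent observations. Then $N\le s\le M^{\epsilon/4}$, which settles the satisfiable case.

In the unsatisfiable case, let $K=\lfloor M^{1-\epsilon}\rfloor$. By (3), votes of size at most $K$ define at most $(3^N(2^N+1))^K$ classifiers, and there are at most $(2^N+1)^{N+1}$ halfspaces. Apply Hoeffding's inequality and a union bound to both families. With probability at least $0.99$, the empirical error of every such vote is within

$$O\big(\sqrt{NK/M}\big)=O(M^{-3\epsilon/8})$$

of its true error, and the empirical edge of every halfspace is within $O(N/\sqrt M)$ of its true edge. Both claims now follow from Theorem 3.2. □

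The continuous relaxation is consequently hard as well. A monomial is the average of a halfspace and the constant halfspace, so it obeys the bound in Theorem 3.3(b). In the unsatisfiable case, the soft margin objective therefore satisfies

$$\|\lambda\|_1+\sum_{i=1}^M\big(1-y_ig(A_i)\big)_+\ \ge\ \|\lambda\|_1+M\big(1-\|\lambda\|_1M^{-1/2+\epsilon}\big)_+\ \ge\ M^{1/2-\epsilon}.$$

In the satisfiable case its minimum is at most $M^\epsilon$.

## 6 Application to ensembles and neural networks

A learner receives a bound $s$ on the size of the target and has access to independent examples from an arbitrary distribution, labeled by the target. It must succeed with probability at least $2/3$. It writes out its hypothesis explicitly, with rational weights, so the size of the hypothesis is limited only by the running time. We use the standard fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.

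**Theorem 6.1.** *Fix $\eta<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\operatorname{poly}(N,s)$ learns $s$-term DNF formulas to error $\eta$ by votes. In particular, the hypothesis cannot be a rule ensemble, a rule list, a sum or majority of decision trees, or a polynomial threshold function of any degree written in expanded form over $\{0,1\}^N$.*

*Proof.* Given such a learner, choose $t$ so that it takes at most $s^t$ steps when $N\le s$. Apply Theorem 3.2, and run the learner for $s^t$ steps, rejecting if it returns no vote. If the formula is satisfiable, then with probability at least $2/3$ the output has error at most $\eta$. Otherwise, with probability at least $0.99$, every possible output has error $1/2-o(1)$ or more. A constant number of fresh examples distinguishes these cases, so 3SAT is in BPP. The listed models can all be converted to votes in polynomial time. □

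A *two-layer network* is a function $g(x)=\sum_u\lambda_u\psi_u(\langle w_u,x\rangle)$, where the activations $\psi_u$ are monotone and can be evaluated in polynomial time. They may include biases, so threshold, sigmoid and ReLU units all qualify. The *norm* of the network is

$$\|g\|=\sum_u|\lambda_u|\max_{x\in\{0,1\}^N}|\psi_u(\langle w_u,x\rangle)|.$$

A ReLU network of polynomial width with polynomially bounded weights has polynomial norm. For threshold and sigmoid units, the inner weights need not be bounded at all.

**Theorem 6.2.** *Fix a polynomial $q\ge1$. Suppose that labels in $\{-1,1\}$ are computed exactly, on the support of the distribution, by a two-layer ReLU network of width and norm at most $s$, where $s\ge N$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner finds a two-layer network of norm at most $q(s)$ with expected loss at most $1-1/q(s)$. Here the loss may be either $(y-g(x))^2$ or $(1-yg(x))_+$.*

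For comparison, the target has loss 0 and the zero function has loss 1.

*Proof.* Apply Theorem 3.2 with $t$ so large that $s^t\ge8q(s)^2$. The monomial (1) equals the ReLU unit

$$\Big(\sum_{j\in J}x_j-\sum_{j\in J'}x_j-|J|+1\Big)_+,$$

so in the satisfiable case the promise holds. The two losses are at least $1-2yg$ and $1-yg$, respectively. A successful learner therefore returns $g$ with $\mathbb E[yg]\ge1/(2q(s))$.

For the unsatisfiable case, scale a unit $h$ so that its values lie in $[-1,1]$. Then $h(x)=\mathbb E_\theta\operatorname{sgn}(h(x)-\theta)$, with $\theta$ uniform on $[-1,1]$. By monotonicity, this is an average of halfspaces. Every network of norm at most $q(s)$ thus satisfies $\mathbb E[yg]\le q(s)s^{-t}\le1/(8q(s))$.

We run the learner up to its time bound and check the norm of its output, which requires evaluating each unit only at the two extremes of its linear form. If the check succeeds, then $|g|\le q(s)$, and polynomially many fresh examples estimate $\mathbb E[yg]$ well enough to decide satisfiability. □

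A different choice of $f$ in Lemma 4.4 gives a much larger lower bound on running time. The assumption in the next theorem follows from the randomized Exponential Time Hypothesis.

**Theorem 6.3.** *Suppose that 3SAT with $n$ clauses has no randomized algorithm with running time $2^{O(\sqrt n)}$. For every integer $t\ge1$ there is $\beta>0$ such that no algorithm learns $N$-term DNF formulas on $N$ attributes by votes, to any given error $\eta$, in time*

$$2^{\,2^{\beta\sqrt{\log N}}}\cdot\eta^{-t}.$$

*In particular, time $2^{\operatorname{polylog}N}\operatorname{poly}(1/\eta)$ does not suffice.*

*Proof.* Let $d=\lceil n^{1/6}\rceil$ and $r=4d^3$. Let $f$ be the disjunction of $d$ conjunctions on disjoint sets of $4d^2$ variables. Minsky and Papert [23] proved that $f$ is not the sign of a polynomial of degree less than $d$.

The inequalities $f(z)P(z)\ge1$, for $z\in\{0,1\}^r$, are thus infeasible in the $D=\sum_{i<d}\binom ri$ coefficients of such a polynomial $P$. A basic solution of the Farkas dual identifies an infeasible subsystem with at most $D+1\le r^d$ rows, and linear programming finds one in time $2^{O(r)}$. Let $\nu$ be uniform on the corresponding points.

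If $\operatorname{sgn}P$ agreed with $f$ on all these points, then subtracting a small constant from $P$ and rescaling would solve the subsystem. Every polynomial of degree less than $d$ therefore has error at least $r^{-d}$ under $\nu$.

Take $p=4d^2+1$, $k=4pr^{t+3}$ and $\gamma=r^{-t-3}/(4k^2)$. Then (4) gives $\delta=r^{-t-3}$. Since $1/\gamma$ is polynomial in $n$, the points $X_\omega(z)$ have $N=n^{O(\log n)}$ attributes. Choose $\beta$ so that $2^{\beta\sqrt{\log N}}\le d$. Run the supposed learner on $(X_\omega(z),f(z))$, with $z$ drawn from $\nu$ and $\eta=r^{-d}/8$, for at most $K=2^d\eta^{-t}$ steps.

If the formula is satisfiable, Lemma 4.2(ii) supplies a target with $dp\le N$ terms, so the learner attains error at most $\eta$ with probability at least $2/3$. If it is unsatisfiable, then

$$K\binom rd\delta^d\le8^t(2/r^2)^d\le\tfrac12,$$

and Lemma 4.4 shows that every possible output has error at least $4\eta$. Testing on $O(1/\eta)$ fresh examples decides satisfiability in total time $2^{O(\sqrt n)}$, contrary to the assumption. □

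## 7 Discussion

For votes over monomials, the question raised in [16] has a negative answer in the worst case. Labels may admit a description of $M^{O(\epsilon)}$ bits, and yet, unless NP = RP, no efficient method can be relied on to find a vote of size $M^{1-\epsilon}$ with a constant advantage over guessing. This applies to any combination of relaxations, cutting planes and base learners that runs in polynomial time. The experiments in [16] use monomials of order at most five on benchmark data, whereas our rule sets have high order. A guarantee for such methods must use a restriction on the target or on the data.

Three questions remain open. First, Theorem 3.2(a) bounds the advantage of a vote by a fixed inverse polynomial. We obtain every inverse polynomial only for the classifiers in part (b).

Second, Theorem 6.2 assumes a polynomial norm and concerns convex losses. It does not give a constant lower bound on the 0/1 error of a two-layer network, and it says nothing about deeper networks.

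Third, Theorem 6.3 leaves a gap below the upper bound $2^{\tilde O(N^{1/3})}$ of [20]. The loss comes from the size of the instances in Theorem 3.1. If inverse-polynomial $\gamma$ can be achieved in polynomial time, as the Projection Games Conjecture [24] asserts, then the same proof excludes running time $2^{N^\beta}\eta^{-t}$ for some $\beta>0$.
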